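\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\aff}{aff}

\begin{document}

\title{Multi-hypothesis Testing in Bandits with Switching Costs:\\
A Short Proof of Asymptotic Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision maker samples $K$ arms, one at a time, to learn which of $M$ sets contains their unknown parameters. The observations come from vector exponential families, and both samples and switches between arms are charged. Prabhu, Bhashyam, Gopalan and Sundaresan showed that, under a continuous selection assumption, a sluggish tracking policy with a constant stopping threshold has asymptotically optimal total cost. We give a short, self-contained proof of their theorem, for the same policy and under the same assumptions. The log-likelihood is centred at the true parameter, where one convexity inequality controls both the estimate and the stopping statistic. After one integrable random time, which does not depend on the threshold, the argument is deterministic. It bounds the stopping time along sample paths, and the theorem follows by taking expectations.
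\end{abstract}

\section{Introduction}

We study a bandit with $K$ arms whose parameter $\eta=(\eta_1,\dots,\eta_K)$ lies in one of the disjoint sets $\Theta_1,\dots,\Theta_M$. A decision maker observes one arm per round and must name the correct set with error probability at most $\alpha$. The cost is the number of rounds plus a charge for each change of arm. This is a problem of sequential design in the sense of Chernoff \cite{chernoff}.

Prabhu et al.\ \cite[Th.~4]{pbgs} showed that the least expected cost grows as $\log(1/\alpha)/D^*(\eta)$, for a max-min relative entropy $D^*(\eta)$, and that their policy $\pi_{SMF}$ approaches this rate. Our purpose is to simplify the proof.

\subsection{Remarks on the model assumptions}

We keep the generality of \cite{pbgs}. The hypothesis sets may be unbounded or nonconvex. They may have lower dimension than the parameter space, as in odd arm identification. The observations need not be sub-Gaussian, and the optimal sampling proportions may have zero entries.

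\subsection{Results and methodology}

{\em Converse:} The lower bound is the usual change of measure argument, which we include in full.

{\em Achievability:} Let $\Lambda_n(\theta)$ be the log-likelihood ratio of a parameter $\theta$ against the true $\eta$, and let $N_i^n$ count the samples of arm $i$. After an integrable random time, every $\theta$ outside a small ball around $\eta$ satisfies
\[
\Lambda_n(\theta)\le-\sum_i\big(N_i^n-c\,n^b\big)D(\eta_i\|\theta_i),
\]
for constants $c>0$ and $b<1$. In words, the noise costs each arm at most $c\,n^b$ samples. We use this inequality twice. Forced exploration makes the coefficients positive, so the policy's estimate lies in the ball. Tracking then makes the coefficients nearly optimal, so the statistic grows at a rate close to $D^*(\eta)$.

\subsection{Closely related prior works}

The policy of \cite{pbgs} combines the modified generalised likelihood ratio (GLR) of \cite{oddball}, the slowed switching of \cite{switching}, and the D-tracking rule of Garivier and Kaufmann \cite{gk}. The only earlier proof of the theorem known to us is that of \cite{pbgs}. Like the analyses for one-parameter families in \cite{gk,dk,dvb}, it evaluates relative entropies at empirical parameters and passes to the true ones by continuity.

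Poiani et al.\ \cite{poiani} give a nonasymptotic analysis of a different tracking rule, for sub-Gaussian one-parameter families with bounded parameters. Degenne and Serr\'e \cite{ds} determine the optimal delay in general dominated models, using another algorithm. Neither result covers $\pi_{SMF}$ and its switching cost.

Our tools have well-known origins. Bounding a stopping time through a last exceptional time goes back to Chernoff \cite{chernoff} and was developed by Lai \cite{lai}. Confining an estimate to a ball by convexity is the method of Hjort and Pollard \cite{hp}. The tracking step adapts the counting argument of \cite[Lem.~17]{gk}. That lower bounds on the sampling frequencies suffice is also a feature of the criterion in \cite{tfm}. The converse follows \cite{kcg}, and the admissibility proof is that of \cite{oddball,pbgs}, expressed through Ville's inequality \cite{ville}.

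\subsection{Our contributions}

\begin{itemize}
\item Every relative entropy in our analysis has the true parameter as its first argument. We therefore need no continuity of the max-min objective, no convex duality, and no unconstrained estimate.
\item One exact identity accounts for the sluggishness, in place of an analysis of geometric run lengths. One Chernoff bound supplies all the concentration.
\item One lemma yields finite stopping, the almost sure bound, and the bound in expectation. It replaces the almost sure limits, the separate tail estimate, and the uniform integrability argument of \cite[Apps.~C and~E]{pbgs}.
\end{itemize}
No lemma from \cite{pbgs} or from the bandit literature is assumed.

\subsection{Organisation of the paper}

Sections~\ref{sec:prelim} and~\ref{sec:model} set up the problem. Section~\ref{sec:converse} proves the lower bound. Section~\ref{sec:policy} recalls the policy and derives the theorem from one lemma, which is proved in Appendix~\ref{app:drift}. Appendix~\ref{app:limit} is not part of the proof; it explains how the iterated limit in the theorem must be read.

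\section{Preliminaries: Exponential Families and Convexity}
\label{sec:prelim}

An observation from arm $i$ has density or mass function
\[
f_i(x|\theta_i)=h_i(x)\exp\big(\theta_i^T\mathbf T_i(x)-\mathcal A_i(\theta_i)\big),\qquad\theta_i\in\Psi_i,
\]
where $\Psi_i$ is an open convex subset of a Euclidean space and $\mathcal A_i$ is strictly convex and $C^2$. Let $\Omega=\Psi_1\times\dots\times\Psi_K$. We write $|\cdot|$ for the Euclidean norm and put $\|\theta\|=\sum_i|\theta_i|$.

Throughout, $\eta\in\Omega$ is the true parameter. The mean of $\mathbf T_i$ is then $\kappa_i=\nabla\mathcal A_i(\eta_i)$. Its moment generating function is finite near zero, because $\Psi_i$ is open. We abbreviate the relative entropy as
\[
D_i(\theta):=D(\eta_i\|\theta_i)=\mathcal A_i(\theta_i)-\mathcal A_i(\eta_i)-(\theta_i-\eta_i)^T\kappa_i .
\]
The function $\sum_iD_i$ is continuous and convex, vanishes at $\eta$, and is positive elsewhere. Let $B\subset\Omega$ be a closed ball with centre $\eta$ and radius $r>0$, and let $\mu>0$ be the minimum of $\sum_iD_i$ on its boundary. Convexity along the segment from $\eta$ to $\theta$ gives, with $c_B=r/\mu$,
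\begin{equation}\label{eq:cone}
\|\theta-\eta\|\le c_B\sum_iD_i(\theta)\qquad\text{for all }\theta\in\Omega\setminus B.
\end{equation}

We also use two classical facts about martingales.
\begin{itemize}
\item {\em Wald's identity.} Let $W_n$ be a martingale with $W_0=0$ whose increments have uniformly bounded conditional absolute means. If $\tau$ is an integrable stopping time, then $W_\tau$ is integrable and has mean zero.
\item {\em Ville's inequality.} A nonnegative martingale of mean one ever reaches the level $y>0$ with probability at most $1/y$.
\end{itemize}

\section{Problem Model and Preview of the Main Result}
\label{sec:model}

\subsection{Problem model}

The hypotheses are $M\ge2$ disjoint nonempty sets $\Theta_m\subset\Omega$, each open in its affine hull $\aff(\Theta_m)$. Put $\Theta_{-m}=\bigcup_{m'\ne m}\Theta_{m'}$, and let $l$ be the index with $\eta\in\Theta_l$. Probabilities under $\theta$ are written $P_\theta$, while $P$ and $E$ refer to $\eta$.

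At time $n$ a policy chooses an arm $a_n$, using the past and possibly independent randomisation, and observes $x_n$. It stops after $\tau\ge1$ observations and announces a hypothesis $\delta$. It is {\em admissible}, or belongs to $\Pi(\alpha)$, if
\[
P_\theta(\tau<\infty,\ \delta\ne m)\le\alpha\qquad\text{for all $m$ and all $\theta\in\Theta_m$}.
\]

For the analysis we let sampling continue after $\tau$. Define
\[
N_i^n=\sum_{t\le n}1_{\{a_t=i\}},\qquad
S_i^n=\sum_{t\le n}1_{\{a_t=i\}}\big(\mathbf T_i(x_t)-\kappa_i\big),\qquad
\ell_n(\theta)=\prod_{t\le n}f_{a_t}(x_t|\theta_{a_t}).
\]
Each $S_i^n$ is a martingale under $P$, and direct substitution gives
\begin{equation}\label{eq:llr}
\Lambda_n(\theta):=\log\frac{\ell_n(\theta)}{\ell_n(\eta)}
=\sum_i\Big[(\theta_i-\eta_i)^TS_i^n-N_i^nD_i(\theta)\Big].
\end{equation}
The process $e^{\Lambda_n(\theta)}$ is the density of $P_\theta$ with respect to $P$ on the history up to time $n$. In particular, it is a martingale of mean one.

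\subsection{Costs}

A move from arm $a$ to arm $a'$ costs $g(a,a')\in[0,g_{\max}]$, where $g(a,a)=0$ and $g_{\max}<\infty$. The total cost of a policy $\pi$ is
\[
C(\pi)=\tau+\sum_{1\le t<\tau}g(a_t,a_{t+1}).
\]

\subsection{Preview of the main result}

Let $\mathcal P$ be the set of probability vectors on the arms, and define
\begin{equation}\label{eq:Dstar}
D^*=D^*(\eta)=\sup_{\lambda\in\mathcal P}\ \inf_{\theta\in\Theta_{-l}}\ \sum_i\lambda_iD_i(\theta).
\end{equation}
We shall show that $\inf_{\pi\in\Pi(\alpha)}E[C(\pi)]/\log(1/\alpha)\to1/D^*$ as $\alpha\downarrow0$, with the convention $1/0=\infty$, and that $\pi_{SMF}$ approaches this limit.

\section{The Converse (A Lower Bound on the Delay)}
\label{sec:converse}

\begin{proposition}\label{prop:converse}
If $0<\alpha<1$, $\pi\in\Pi(\alpha)$ and $E[\tau]<\infty$, then
\[
D^*E[\tau]\ge(1-\alpha)\log(1/\alpha)-\log2 .
\]
\end{proposition}

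\begin{IEEEproof}
Fix $\theta\in\Theta_{-l}$. By a change of measure,
\[
E\Big[\exp\big(\Lambda_\tau(\theta)+1_{\{\delta=l\}}\log(1/\alpha)\big)\Big]
=\frac{P_\theta(\tau<\infty,\delta=l)}{\alpha}+P_\theta(\tau<\infty,\delta\ne l)\le2 .
\]
Also $P(\delta=l)\ge1-\alpha$. Wald's identity in \eqref{eq:llr}, followed by Jensen's inequality, gives
\[
\sum_iE[N_i^\tau]D_i(\theta)=-E[\Lambda_\tau(\theta)]\ge(1-\alpha)\log(1/\alpha)-\log2 .
\]
Take the infimum over $\theta$, and use $\lambda_i=E[N_i^\tau]/E[\tau]$ in \eqref{eq:Dstar}.
\end{IEEEproof}

\section{The Sluggish Modified GLR Test and Its Optimality}
\label{sec:policy}

We recall the assumption, the statistic and the policy of \cite{pbgs}, and then prove the theorem.

\subsection{Continuous selection}

\noindent{\bf Assumption A}: On each $\Theta_m$ there is a continuous map $\lambda^*:\Theta_m\to\mathcal P$ such that $\lambda^*(\theta)$ attains the supremum defining $D^*(\theta)$.

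\subsection{Modified GLR statistic}

Let $p_m$ be a conjugate prior on $\Theta_m$. This is a probability measure whose density, with respect to Lebesgue measure on $\aff(\Theta_m)$, is proportional on $\Theta_m$ to $\exp\sum_i\big(\theta_i^T\Upsilon_i-n_{0i}\mathcal A_i(\theta_i)\big)$, for fixed hyperparameters $\Upsilon_i$ and $n_{0i}$. We use only that the density is positive and continuous. The statistic for hypothesis $m$ is
\[
Z_m(n)=\log\frac{\int\ell_n\,dp_m}{\sup_{\Theta_{-m}}\ell_n}.
\]
Dividing the numerator and the denominator by $\ell_n(\eta)$, we get
\begin{equation}\label{eq:Z}
Z_m(n)=\log Q_m(n)-\sup_{\Theta_{-m}}\Lambda_n,\qquad Q_m(n):=\int e^{\Lambda_n}\,dp_m .
\end{equation}
Let $l^*(n)$ maximise $Z_m(n)$ over $m$, and let $\hat\eta(n)$ maximise $\ell_n$ over $\Theta_{l^*(n)}$. When there is no maximiser, \cite{pbgs} takes an approximate one; for our proof any point of $\Theta_{l^*(n)}$ will do.

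\subsection{Policy}

Some samples are designated {\em active}. Let $N_i^{n,a}$ count the active samples of arm $i$ up to time $n$, and let $s_n=\sum_iN_i^{n,a}$. Ties between hypotheses or arms are broken uniformly at random.

\medskip\hrule\medskip
\noindent{\bf Policy $\pi_{SMF}(L,\gamma,\beta)$}, for $L\ge1$, $0<\gamma\le1$ and $1/2<\beta<1$.

\noindent Put $c_0=(\beta K)^{\beta/(1-\beta)}$. Begin with an active sample of arm $1$. After observation $n$:
\begin{itemize}
\item If $Z_{l^*(n)}(n)\ge\log((M-1)L)$, stop and announce $l^*(n)$.
\item Otherwise draw an independent Bernoulli$(\gamma)$ variable $U_{n+1}$. If $U_{n+1}=0$, keep $a_{n+1}=a_n$. If $U_{n+1}=1$, take active sample number $s=s_n+1$ from the arm
\[
a_{n+1}\in
\begin{cases}
\argmin_iN_i^{n,a}&\text{if }\min_iN_i^{n,a}<s^\beta-c_0\quad\text{(a {\em forced} sample)},\\
\argmax_i\big\{s\lambda_i^*(\hat\eta(n))-N_i^{n,a}\big\}&\text{otherwise}.
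\end{cases}
\]
\end{itemize}
\medskip\hrule\medskip

The sampling rule does not involve $L$. We may therefore run it forever and define the stopping times $\tau_L$, for all $L$, on the same sample path.

\subsection{Main result}

\begin{theorem}[{\cite[Th.~4]{pbgs}}]\label{thm:main}
Suppose that Assumption A holds and that $\eta\in\Theta_l$. Let $\alpha_k\in(0,1)$ tend to zero, put $L_k=1/\alpha_k$, and write $\pi_{k,\gamma}=\pi_{SMF}(L_k,\gamma,\beta)$. For every $\gamma\in(0,1]$ we have $\pi_{k,\gamma}\in\Pi(\alpha_k)$ for all $k$, and
\begin{equation}\label{eq:sandwich}
\frac1{D^*}\le\liminf_{k\to\infty}\frac{E[C(\pi_{k,\gamma})]}{\log L_k}
\le\limsup_{k\to\infty}\frac{E[C(\pi_{k,\gamma})]}{\log L_k}\le\frac{1+\gamma g_{\max}}{D^*}.
\end{equation}
Moreover,
\begin{equation}\label{eq:main}
\lim_{k\to\infty}\ \inf_{\pi\in\Pi(\alpha_k)}\frac{E[C(\pi)]}{\log L_k}
=\lim_{\gamma\downarrow0}\ \lim_{k\to\infty}\frac{E[C(\pi_{k,\gamma})]}{\log L_k}=\frac1{D^*},
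\end{equation}
where the inner limit in the middle term may be taken as either $\liminf$ or $\limsup$.
\end{theorem}

All the analysis of the sampling rule is in the following lemma, proved in Appendix~\ref{app:drift}.

\begin{lemma}[Linear growth]\label{lem:drift}
Suppose that Assumption A holds and that $D^*>0$. For each $\epsilon\in(0,1)$ there is an integrable random time $T_\epsilon$, not depending on $L$, such that
\[
Z_l(n)\ge(1-\epsilon)\,nD^*\qquad\text{for all }n\ge T_\epsilon .
\]
\end{lemma}

We now verify in turn that the policy stops, that it is admissible, and that it has the stated cost.

\begin{proposition}[Stopping time]\label{prop:stop}
Under the hypotheses of Lemma~\ref{lem:drift}, for all $L\ge1$,
\begin{equation}\label{eq:path}
\tau_L\le\frac{\log((M-1)L)}{(1-\epsilon)D^*}+T_\epsilon+1 .
\end{equation}
In particular, $\tau_L$ is almost surely finite.
\end{proposition}

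\begin{IEEEproof}
By Lemma~\ref{lem:drift}, the stopping condition holds at every integer $n$ that is at least as large as each of the first two terms on the right.
\end{IEEEproof}

\begin{proposition}[Admissibility]\label{prop:adm}
For $L>1$, we have $\pi_{SMF}(L,\gamma,\beta)\in\Pi(1/L)$.
\end{proposition}

\begin{IEEEproof}
Let $m\ne l$. Since $\eta\in\Theta_{-m}$ and $\Lambda_n(\eta)=0$, \eqref{eq:Z} gives $Z_m(n)\le\log Q_m(n)$. The policy can thus announce $m$ only if $Q_m$ reaches $(M-1)L$. As a mixture of nonnegative martingales of mean one, $Q_m$ is itself such a martingale. Ville's inequality bounds the probability by $1/((M-1)L)$. Sum over $m\ne l$, and recall that $l$ and $\eta\in\Theta_l$ are arbitrary.
\end{IEEEproof}

\begin{proposition}[Achievability]\label{prop:ach}
Under the hypotheses of Lemma~\ref{lem:drift}, as $L\to\infty$,
\[
\limsup\frac{\tau_L}{\log L}\le\frac1{D^*}\ \text{ a.s.},\qquad
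\limsup\frac{E[\tau_L]}{\log L}\le\frac1{D^*},\qquad
\limsup\frac{E[C(\pi_{SMF})]}{\log L}\le\frac{1+\gamma g_{\max}}{D^*}.
\]
\end{proposition}

\begin{IEEEproof}
For the first two bounds, divide \eqref{eq:path}, or its expectation, by $\log L$. Let $L\to\infty$, and then let $\epsilon\downarrow0$ along a sequence. For the third, a switch after time $t$ requires $U_{t+1}=1$, and $U_{t+1}$ is independent of $\{\tau_L>t\}$. The expected switching cost is therefore at most $g_{\max}\sum_{t\ge1}\gamma P(\tau_L>t)\le\gamma g_{\max}E[\tau_L]$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Admissibility is Proposition~\ref{prop:adm}. If $D^*=0$, then for all large $k$ Proposition~\ref{prop:converse} forces $E[\tau]=\infty$ throughout $\Pi(\alpha_k)$, so every term in \eqref{eq:sandwich} and \eqref{eq:main} is infinite. Let $D^*>0$. Since $C(\pi)\ge\tau$, Propositions~\ref{prop:converse} and~\ref{prop:ach} give, for fixed $\gamma$ and $k\to\infty$,
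\[
\frac1{D^*}-o(1)\le\inf_{\pi\in\Pi(\alpha_k)}\frac{E[C(\pi)]}{\log L_k}
\le\frac{E[C(\pi_{k,\gamma})]}{\log L_k}\le\frac{1+\gamma g_{\max}}{D^*}+o(1).
\]
This proves \eqref{eq:sandwich}. Letting $\gamma\downarrow0$ proves \eqref{eq:main}.
\end{IEEEproof}

\subsection{Remarks on the statement}

1. {\em The inner limit.} The statement in \cite{pbgs} writes an ordinary inner limit in \eqref{eq:main}, and its proof supplies the bounds \eqref{eq:sandwich}. No more is true in general: Appendix~\ref{app:limit} gives an example in which both ends of \eqref{eq:sandwich} are attained.

2. {\em Failure to stop.} One may also count $\tau=\infty$ as an error, as is done in \cite[App.~D]{pbgs}. If $D^*>0$ at every parameter, the theorem is unchanged, because the policy stops almost surely by Proposition~\ref{prop:stop}. Suppose instead that $D^*(\eta)=0$ for some $\eta\in\Theta_l$. Taking $\lambda$ uniform in \eqref{eq:Dstar} and using \eqref{eq:cone}, we find $\theta^j\in\Theta_{-l}$ with $\theta^j\to\eta$. For any admissible policy, Fatou's lemma gives
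\[
P(\tau<\infty,\delta=l)\le\liminf_jE\big[e^{\Lambda_\tau(\theta^j)}1_{\{\tau<\infty,\delta=l\}}\big]\le\alpha .
\]
In that case no policy at all meets the stricter requirement for $\alpha<1/2$.

\appendices

\section{Proof of Lemma~\ref{lem:drift}}
\label{app:drift}

Write $\lambda=\lambda^*(\eta)$, so that
\begin{equation}\label{eq:opt}
\sum_i\lambda_iD_i(\theta)\ge D^*\qquad\text{for all }\theta\in\Theta_{-l}.
\end{equation}
Let $\lambda_{\min}$ be the smallest positive entry of $\lambda$. Fix $b\in(1/2,\beta)$ and put $\rho=\epsilon\gamma\lambda_{\min}/(6K)$. Choose a closed ball $B\subset\Omega$ centred at $\eta$, small enough that
\begin{itemize}
\item $B\cap\aff(\Theta_l)\subset\Theta_l$, which is possible because $\Theta_l$ is relatively open;
\item $B\cap\Theta_{-l}=\emptyset$, which is possible by \eqref{eq:opt}, because $D^*>0$ and $D_i(\theta)\to0$ as $\theta\to\eta$;
\item $\lambda_i^*(\theta)\le\lambda_i+\rho$ for all $i$ and all $\theta\in B\cap\Theta_l$, which is possible by Assumption A.
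\end{itemize}
The constants $c_1,c_2,c_3$ below are positive and deterministic. Nothing in the proof depends on $L$.

\subsection{The random time}

We claim that there is an integrable, integer-valued $T\ge1$ such that, for all $n\ge T$,
\begin{equation}\label{eq:good}
\max_i|S_i^n|\le n^b\qquad\text{and}\qquad\sum_i\big|N_i^{n,a}-\gamma N_i^n\big|\le n^b .
\end{equation}
An inactive sample repeats the preceding arm, so $N_i^n-N_i^{n,a}=\sum_{t=2}^n(1-U_t)1_{\{a_{t-1}=i\}}$. Rearranging gives
\begin{equation}\label{eq:sluggish}
N_i^{n,a}-\gamma N_i^n=R_i^n+(1-\gamma)1_{\{a_n=i\}},\qquad
R_i^n:=\sum_{t=2}^n1_{\{a_{t-1}=i\}}(U_t-\gamma).
\end{equation}

Let $W_n$ be either $R_i^n$ or a coordinate of $S_i^n$. Given all that precedes the relevant coin toss or observation, each increment of $W_n$ is either zero or has one fixed centred law. The moment generating function of this law is finite near zero, and hence at most $e^{c_1u^2}$ for small $|u|$. Successive conditioning gives $E[e^{uW_n}]\le e^{c_1u^2n}$. With $u=\pm n^{-1/2}$, Markov's inequality gives, for every $y>0$ and all large $n$,
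\[
P\big(|W_n|>y\,n^b\big)\le2e^{c_1}\exp\big(-y\,n^{b-1/2}\big).
\]
Let $F_n$ be the event that \eqref{eq:good} fails at time $n$. By \eqref{eq:sluggish} and a union bound over the finitely many processes $W$, we have $\sum_nnP(F_n)<\infty$. The variable $T=1+\sum_nn1_{F_n}$ is thus integrable, and it exceeds every $n$ at which \eqref{eq:good} fails. This proves the claim.

{\em The rest of the proof is deterministic.} Put $T_1=\max\{T,n_0\}$, where $n_0$ is a nonrandom integer large enough for the finitely many comparisons between powers of $n$ and $\log n$ made below. From now on $n\ge T_1$. By \eqref{eq:good},
\begin{equation}\label{eq:sn}
s_n\ge\gamma n-n^b\ge\gamma n/2\ge2 .
\end{equation}

\subsection{Forced exploration}

Let $q=\min_iN_i^{n,a}$. Either $q\ge(s_n/2)^\beta-c_0$, or every active sample with number in $(s_n/2,s_n]$ was forced. In the second case, each of these samples went to an arm that had at most $q$ active samples at that moment. This can happen at most $q+1$ times per arm, so $s_n/2\le K(q+1)$. In both cases \eqref{eq:sn} gives $N_i^n\ge q\ge c_2n^\beta$. Since $b<\beta$,
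\begin{equation}\label{eq:w}
w_i(n):=N_i^n-c_B\,n^b\ge n^b\qquad\text{for all }i.
\end{equation}

\subsection{The likelihood inequality}

For $\theta\in\Omega\setminus B$, equations \eqref{eq:llr}, \eqref{eq:good} and \eqref{eq:cone} give
\begin{equation}\label{eq:key}
\Lambda_n(\theta)\le n^b\|\theta-\eta\|-\sum_iN_i^nD_i(\theta)\le-\sum_iw_i(n)D_i(\theta)<0 .
\end{equation}
This bounds the supremum in $Z_l(n)$, because $B$ does not meet $\Theta_{-l}$.

To bound $Q_l(n)$, restrict its integral to the points of $\Theta_l$ with $\|\theta-\eta\|\le1/n$. There $D_i(\theta)=O(1/n)$, so by \eqref{eq:llr} and \eqref{eq:good}, $\Lambda_n(\theta)$ is bounded below by a deterministic constant. These points have prior mass at least a constant times $n^{-d}$, where $d=\dim\aff(\Theta_l)$. Thus $\log Q_l(n)\ge-c_3\log n$, and
\begin{equation}\label{eq:Zbound}
Z_l(n)\ge\inf_{\theta\in\Theta_{-l}}\sum_iw_i(n)D_i(\theta)-c_3\log n .
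\end{equation}

Since $w_i(n)\ge\lambda_in^b$, inequalities \eqref{eq:Zbound} and \eqref{eq:opt} give $Z_l(n)\ge n^bD^*-c_3\log n>0$. An average does not exceed a supremum, so for $m\ne l$,
\[
Z_m(n)\le\sup_{\Theta_m}\Lambda_n-\sup_{\Theta_l}\Lambda_n
\le\sup_{\Theta_{-l}}\Lambda_n-\log Q_l(n)=-Z_l(n)<0 .
\]
Hence $l^*(n)=l$. The set $B\cap\Theta_l=B\cap\aff(\Theta_l)$ is compact and contains $\eta$, where $\Lambda_n=0$. By \eqref{eq:key}, the likelihood therefore attains its maximum over $\Theta_l$, and does so only in $B$. We conclude that
\begin{equation}\label{eq:target}
\lambda_i^*(\hat\eta(n))\le\lambda_i+\rho\qquad\text{for all $i$ and all }n\ge T_1 .
\end{equation}

\subsection{Tracking}

Suppose that active sample number $s$ goes to arm $i$ at time $t+1$, where $t\ge T_1$. Then
\[
N_i^{t,a}\le(\lambda_i+\rho)s .
\]
Indeed, if the sample is forced, then $N_i^{t,a}<s^\beta\le\rho s$, since $s\ge\gamma n_0/2$. Otherwise $i$ maximises the numbers $s\lambda_j^*(\hat\eta(t))-N_j^{t,a}$ over $j$. These sum to $1$, so the largest is positive, and \eqref{eq:target} applies.

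Now let $n\ge T_\epsilon:=T_1/\rho$; this time is integrable. Considering the last active sample of arm $i$ in the time interval $(T_1,n]$, if there is one, we get
\[
N_i^{n,a}\le(\lambda_i+\rho)s_n+T_1\le\lambda_is_n+2\rho n .
\]
The differences $N_i^{n,a}-\lambda_is_n$ sum to zero, so each is at least $-2K\rho n$. By \eqref{eq:good} and \eqref{eq:sn},
\[
\gamma N_i^n\ge\gamma\lambda_in-2K\rho n-2n^b .
\]
It follows that $w_i(n)\ge(\lambda_i-3K\rho/\gamma)n=(\lambda_i-\epsilon\lambda_{\min}/2)n$. Hence
\[
w_i(n)\ge(1-\epsilon/2)\lambda_in
\]
whenever $\lambda_i>0$. By \eqref{eq:w}, the same holds when $\lambda_i=0$. Substituting in \eqref{eq:Zbound} and using \eqref{eq:opt}, we obtain
\[
Z_l(n)\ge(1-\epsilon/2)nD^*-c_3\log n\ge(1-\epsilon)nD^* .
\]
This proves the lemma, and completes the proof of Theorem~\ref{thm:main}.\hfill$\blacksquare$

\section{The Inner Limit Need Not Exist}
\label{app:limit}

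Take three Gaussian arms of unit variance, with
\[
\Theta_1=\{(x,x,x):x>0\},\qquad\Theta_2=\{(x,x,x):x<0\},\qquad\eta=(1,1,1).
\]
Then $D^*=1/2$, and every $\lambda\in\mathcal P$ is optimal at every parameter. A continuous selection is
\[
\lambda^*(x,x,x)=\big(\tfrac13+\phi(x),\ \tfrac13,\ \tfrac13-\phi(x)\big),\qquad
\phi(x)=\tfrac13\min\{1,|x-1|^4\}\,\sin\log\log\big(e+|x-1|^{-1}\big),
\]
with $\phi(1)=0$. Let $g(1,2)=g(2,3)=g(3,1)=1$, and let all other switches be free. Write $G_n$ for the switching cost up to time $n$.

The observations are i.i.d.\ whichever arms are chosen. Let $\bar x_t$ be their mean, and put $\phi_t=\phi(\bar x_t)$. By Appendix~\ref{app:drift}, with $b<3/4$, almost surely $\hat\eta(t)=(\bar x_t,\bar x_t,\bar x_t)$ for large $t$, and $t\phi_t\to0$. The three targets $s\lambda_i^*(\hat\eta(t))$ then differ by less than one, so each active sample goes to an arm with the fewest active samples. Eventually forcing ceases, and the active samples come in rounds containing each arm once.

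A round has the order $1,2,3$ if $\phi_t>0$ at its three decisions, and the order $3,2,1$ if $\phi_t<0$ at all three. When the first order is repeated, every switch costs one; when the second is repeated, every switch is free. A round touches at most four transitions between active samples. Thus, for an almost surely finite $V$ and all $n$,
\[
0\le s_n-G_n\le V+4\,\#\{t\le n:\phi_t\le0\},\qquad
0\le G_n\le V+4\,\#\{t\le n:\phi_t\ge0\}.
\]

Since $\sqrt t(\bar x_t-1)$ is standard normal,
\[
\log\log\big(e+|\bar x_t-1|^{-1}\big)-\log\log\sqrt n\to0
\]
in probability, uniformly over $n/\log n\le t\le n$. Along integers $n$ with $\sin\log\log\sqrt n\to1$, the first count above therefore has expectation $o(n)$. As $s_n/n\to\gamma$ and $0\le G_n/n\le1$, we get $E[G_n]/n\to\gamma$. Along integers with $\sin\log\log\sqrt n\to-1$, the second count has expectation $o(n)$, and $E[G_n]/n\to0$.

Finally, take $L=e^{n/2}$. Inequality \eqref{eq:path} gives $E[(\tau_L-n)^+]=o(n)$, and Proposition~\ref{prop:converse} gives $E[\tau_L]\ge n-o(n)$. So $E|\tau_L-n|=o(n)$. Since $|G_{\tau_L}-G_n|\le|\tau_L-n|$,
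\[
\frac{E[C(\pi_{SMF}(L,\gamma,\beta))]}{\log L}=2+\frac{2E[G_n]}{n}+o(1).
\]
For every $\gamma$, the lower limit is $2$ and the upper limit is $2(1+\gamma)$. These are the two ends of \eqref{eq:sandwich}.

\begin{thebibliography}{99}

\bibitem{chernoff}
H.~Chernoff, ``Sequential design of experiments,'' \emph{Ann. Math. Statist.}, vol.~30, no.~3, pp.~755--770, 1959.

\bibitem{pbgs}
G.~R. Prabhu, S.~Bhashyam, A.~Gopalan, and R.~Sundaresan, ``Sequential multi-hypothesis testing in multi-armed bandit problems: An approach for asymptotic optimality,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~7, pp.~4790--4817, 2022. Numbering and comparisons refer to the preprint, arXiv:2007.12961.

\bibitem{oddball}
N.~K. Vaidhiyan and R.~Sundaresan, ``Learning to detect an oddball target,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018.

\bibitem{switching}
N.~K. Vaidhiyan and R.~Sundaresan, ``Active search with a cost for switching actions,'' arXiv:1505.02358, 2015.

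\bibitem{gk}
A.~Garivier and E.~Kaufmann, ``Optimal best arm identification with fixed confidence,'' in \emph{Proc. Conf. Learning Theory}, 2016, arXiv:1602.04589.

\bibitem{dk}
R.~Degenne and W.~M. Koolen, ``Pure exploration with multiple correct answers,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2019, arXiv:1902.03475.

\bibitem{dvb}
A.~Deshmukh, V.~V. Veeravalli, and S.~Bhashyam, ``Sequential controlled sensing for composite multihypothesis testing,'' \emph{Sequential Analysis}, vol.~40, 2021.

\bibitem{poiani}
R.~Poiani, M.~Bernasconi, and A.~Celli, ``Non-asymptotic analysis of (sticky) Track-and-Stop,'' arXiv:2505.22475, 2025.

\bibitem{ds}
R.~Degenne and G.~Serr\'e, ``The optimal rates of sequential testing and bandit identification,'' arXiv:2612.05673, 2026.

\bibitem{lai}
T.~L. Lai, ``Asymptotic optimality of invariant sequential probability ratio tests,'' \emph{Ann. Statist.}, vol.~9, no.~2, pp.~318--333, 1981.

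\bibitem{hp}
N.~L. Hjort and D.~Pollard, ``Asymptotics for minimisers of convex processes,'' research report, University of Oslo and Yale University, 1993.

\bibitem{tfm}
A.~Tsopelakos, G.~Fellouris, and O.~Milenkovic, ``Sequential anomaly identification with sampling constraints for composite hypotheses,'' arXiv:2611.10921, 2026.

\bibitem{kcg}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier, ``On the complexity of best-arm identification in multi-armed bandit models,'' \emph{J. Mach. Learn. Res.}, vol.~17, no.~1, pp.~1--42, 2016.

\bibitem{ville}
J.~Ville, \emph{\'Etude critique de la notion de collectif}. Paris: Gauthier-Villars, 1939.

\end{thebibliography}

\end{document}
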